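# The Data Cost of Factored Interval Abstractions of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored interval Markov decision processes (fIMDPs) can be learned from noisy transitions of an unknown Lipschitz system with independent noise. We determine how much data this takes. We consider procedures whose abstraction contains the true transition probabilities, with high confidence, for every such system. They must also certify specifications of a fixed horizon, at least three, to within $\varepsilon$ whenever the transition densities are bounded and Lipschitz in the current state. In fixed dimension $n$, with finitely many inputs and non-adaptive sampling, the best interval abstraction needs $\Theta(\varepsilon^{-(2n+3)}\log(1/\varepsilon))$ samples. Without independence it needs $\Theta(\varepsilon^{-(3n+2)}\log(1/\varepsilon))$. The lower bounds hold on a single stable linear system, for arbitrary data-dependent partitions and, up to the logarithm, for adaptive sampling. The intervals themselves cause this cost. Under independent noise, storing the same number of bounds on *cumulative* marginal probabilities needs only $O(\varepsilon^{-(n+2)}\log(1/\varepsilon))$ samples. This is optimal among all non-adaptive methods that certify every initial state.

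## 1 Introduction

An abstraction of an unknown stochastic system should be both sound and tight, and both properties cost data. Nazeri, Mathiesen, Soudjani and Abate [1] showed how to learn a sound fIMDP from noisy transitions, knowing only Lipschitz bounds and that the noise is independent across coordinates. With $\kappa$ cells per axis in dimension $n$, their model stores $\kappa^{n-1}/n$ times fewer bounds than the flat interval MDP (IMDP) of [2].

Their sample-complexity analysis compares the confidence budgets of the two models, which accounts for a saving of less than a factor of two. It leaves open how many samples a given accuracy requires, and how much a better algorithm could save.

We answer both questions for a fixed horizon, finitely many inputs and non-adaptive sampling. Soundness is required for all Lipschitz systems, as in [1]. Accuracy $\varepsilon$ is required only for systems with bounded, Lipschitz densities. The optimal number of samples is then $\Theta(\varepsilon^{-p}\log(1/\varepsilon))$, with $p$ as follows.

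| Known noise structure | Interval abstractions | Arbitrary ambiguity sets |
|---|---|---|
| Independent coordinates | $2n+3$ | $n+2$ |
| Independent blocks, the largest of size $d$ | $2n+d+2$ | $n+2$ |
| None | $3n+2$ | $n+2$ |

At resolution $\kappa\asymp1/\varepsilon$, independence therefore saves an interval abstraction a factor of order $\kappa^{n-1}$ in data, just as it does in memory. Even so, every sound fIMDP or IMDP needs almost the square of the optimal number of samples.

The reason is a mismatch of scales. Moving successors by a distance $h^2$ changes the probability of a cell of width $h$ by a relative amount $h$. The Lipschitz bound allows such a change to hide in a source region of diameter about $h^2$. Each hidden change is nearly harmless, since it moves mass between neighbouring cells. Intervals, however, forget that the cells were neighbours, so the adversary can combine gains in bad cells with losses in distant good cells.

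The main contributions of this work are:

- A lower bound for every sound interval procedure, whatever its partition, estimator or sampling rule. It holds on one linear system with three-step specifications.
- A matching upper bound, obtained by learning the marginals of [1] on a finer source grid.
- For independent coordinates, a factored abstraction with cumulative bounds that attains the unrestricted optimum with the memory of an fIMDP.

*Paper Organization.* Section 2 reviews earlier work and Section 3 defines the abstractions. Section 4 states the problem and its solution. Section 5 proves the lower bound, Section 6 gives the constructions, and Section 7 concludes. Appendix A treats arbitrary ambiguity sets.

## 2 Related Work

IMDPs [3] are a standard target for abstractions of stochastic systems [4], and factored versions were developed for known models in [5]. Bounded Lipschitz densities are the classical assumption under which grid abstractions converge at a linear rate [6].

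For unknown Lipschitz dynamics, flat IMDPs are learned from noisy transitions in [2], which also subdivides source cells into *voxels*. We use that device in Section 6. The factored construction is due to [1]. Zhang and Soudjani [7] build IMDPs by nonparametric estimation and give asymptotic guarantees.

The conservatism of intervals has motivated set-valued MDPs [8] and two-layer IMDPs, implemented from data in [9]. The work closest to ours is by Gracia and Lahijanian. They show that IMDPs built from reachable sets lack the asymptotic optimality of set-valued MDPs [10]. They also give a data-driven set-valued scheme that terminates at any prescribed accuracy [11].

The negative result in [10] concerns one way of computing intervals, and our Theorem 3 shows that other intervals do converge on regular systems. Our lower bound concerns all ways of computing them. We know of no earlier information-theoretic bound of this kind.

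Our statistical tools are classical. Low [12] showed that honest confidence intervals can be forced to be wide at smooth truths, and we use the second-moment method for mixtures [13]. The exponent $n+2$ is Stone's rate for uniform estimation of a Lipschitz regression function [14], and serves here as a benchmark. Cumulative bounds are known as probability boxes [15].

## 3 Preliminaries

Let $X=[0,1]^n$, let $U$ be a finite input set, and let $\|\cdot\|$ be the Euclidean norm. We fix a partition of the coordinates into *blocks* $I$, a largest of which is $\{1,\dots,d\}$.

### 3.1 Bounded-Horizon Specifications

There are finitely many atomic propositions, each holding on a finite union of axis-aligned boxes in $X$. Write $\mathrm{lab}(x)$ for the set of those holding at $x$.

A *specification of horizon $H$* is a set $\varphi$ of label sequences of length $H+1$. A path satisfies $\varphi$ if it stays in $X$ through time $H$ and its label sequence lies in $\varphi$. We put $G_i=\{x\in X:x_i\ge1/2\}$, and $\bigcirc^kG_i$ requires the state at time $k$ to lie in $G_i$.

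### 3.2 Abstractions

An *abstraction* has a finite Borel partition $\{q_s\}_{s\in S}$ of $\mathbb R^n$, each cell lying inside or outside $X$. For each inside cell $s$ and input $u$, it has a set $\Gamma_{s,u}$ of distributions on $S$. We write $s(x)$ for the cell of $x$.

An abstract path satisfies $\varphi$ if every path through its cells does. At each step a scheduler picks $u$ and an adversary picks a distribution in $\Gamma_{s,u}$. The max–min satisfaction probability from $s$ is denoted $\hat V_\varphi(s)$.

**Definition 1 (Interval abstraction).** Divide the coordinates into groups, each a union of blocks. For each group $J$, partition $[0,1]^J$ into finitely many non-empty Borel cells, and add the complement as one more cell. The joint cells are the products of these. An abstraction on them is an *interval abstraction* if each $\Gamma_{s,u}$ consists of all products $\bigotimes_J\gamma^J$ of distributions with
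$$\underline\gamma^J_{s,u}(q)\le\gamma^J(q)\le\overline\gamma^J_{s,u}(q)\quad\text{for every cell $q$ of }J,$$
for given bounds in $[0,1]$.

A single group gives a flat IMDP on an arbitrary partition. Singleton groups give the fIMDPs of [1].

## 4 Problem Statement

A system $\mathcal M$ evolves as $x[k+1]=f(x[k],u[k],w[k])$ with i.i.d. noise. Its kernel is $T(\cdot\mid x,u)$, with block marginals $T_I$. Its optimal satisfaction probability from $x$ is $V_\varphi(x)$.

**Assumption 1 (Lipschitz dynamics, independent blocks).** For each block $I$, the coordinates $f_I$ depend on the noise only through a component $w_I$, and these components are independent. For a known $L>0$ and all $i,u,w$ and $x,x'\in X$,
$$|f_i(x,u,w)-f_i(x',u,w)|\le L\|x-x'\|.$$

Let $\mathcal C$ be the class of these systems. The case $d=1$ is the setting of [1], and $d=n$ assumes no independence.

A *procedure* observes $N$ transitions $(x_l,u_l,y_l)$, with $y_l$ drawn from $T(\cdot\mid x_l,u_l)$, and outputs an abstraction. It may be randomized, and the groups, cells and bounds may all depend on the data. Events concerning the output are assumed measurable.

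Sampling is *non-adaptive* if the pairs $(x_l,u_l)$ are independent with laws chosen in advance. This includes i.i.d. and deterministic designs. It is *adaptive* if they may depend on earlier observations.

**Definition 2 (Soundness).** An abstraction *matches* $\mathcal M$ if
$$\big(T(q_t\mid x,u)\big)_{t\in S}\in\Gamma_{s(x),u}\qquad\text{for all }x\in X,\ u\in U.$$
A procedure is *sound* if, for every $\mathcal M\in\mathcal C$, its output matches $\mathcal M$ with probability at least $1-\beta$.

This is the guarantee proved in [1]. Matching gives $\hat V_\varphi(s(x))\le V_\varphi(x)$, and an optimal scheduler refines to a policy achieving at least $\hat V_\varphi(s(x))$.

**Definition 3 (Accuracy and regularity).** An abstraction is *$\varepsilon$-accurate* if $\hat V_\varphi(s(x))\ge V_\varphi(x)-\varepsilon$ for all $x\in X$ and all $\varphi$ of horizon $H$. A system in $\mathcal C$ is *$K$-regular* if each $T_I$ has a density $p_I\le K$ with $|p_I(y\mid x,u)-p_I(y\mid x',u)|\le K\|x-x'\|$.

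**Problem 1 (Sample complexity).** Find the least $N$ for which some sound, non-adaptive procedure is $\varepsilon$-accurate with probability at least $1-\beta$ on every $K$-regular system. Call it $N_{\rm int}(\varepsilon)$ if the output must be an interval abstraction, and $N_{\rm any}(\varepsilon)$ otherwise.

**Theorem 1 (Sample complexity).** *Fix $n$, the blocks, $U$, $L>0$, $K\ge2^d$, $H\ge3$, $\beta\in(0,1/4]$, and a labelling that includes $G_1,\dots,G_d$. As $\varepsilon\to0$,*
$$N_{\rm int}(\varepsilon)=\Theta\big(\varepsilon^{-(2n+d+2)}\log(1/\varepsilon)\big),\qquad N_{\rm any}(\varepsilon)=\Theta\big(\varepsilon^{-(n+2)}\log(1/\varepsilon)\big).$$

The first statement follows from Theorems 2 and 3, and the second from Appendix A. Implied constants may depend on all the fixed quantities.

## 5 A Lower Bound for Interval Abstractions

We surround one linear system with many small perturbations. We show that a sound procedure can exclude few of them, and then that intervals admitting the rest are conservative.

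All systems in this section ignore the input. Every estimate holds for each $u$, so we omit it.

### 5.1 The system and its perturbations

Put $\lambda=\min\{L,1\}/8$ and let $\mathcal M_0$ be
$$x^+=\lambda x+w.$$
The $w_i$ are independent, and each is the sum of independent uniform variables on $[0,3/4]$ and $[0,1/8]$. This system maps $X$ into $X$ and is $2^d$-regular.

Write $\mu_x$ for its kernel. Each coordinate density of $\mu_x$ is at most $4/3$, and equals $4/3$ on $[1/4,3/4]$. Hence
$$\mu_x(G_i)=c_0+\lambda'x_i,\qquad\lambda'=4\lambda/3,\tag{1}$$
for a constant $c_0$.

Let $h$ be small with $1/h\in16\mathbb N$. Choose $r\in[16h^2/L,\,32h^2/L]$ with $1/(2r)\in\mathbb N$.

**Source cubes.** Divide $[1/4,3/4)^n$ into $m_B=(2r)^{-n}$ cubes $B$ of side $r$. Put
$$b_B(x)=\min\{1,(4/r)\operatorname{dist}(x,B^c)\}.$$
This function equals $1$ on the concentric cube $B^\circ$ of side $r/2$.

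**Target tiles.** Divide $[1/4,3/4)^d$ into $m_D=\frac12(2h)^{-d}$ half-open tiles $D$ of size $2h\times h\times\dots\times h$. Each consists of a left cube $D^+$ and a right cube $D^-$ of the grid $h\mathbb Z^d$. We regard these as subsets of $\mathbb R^n$ that constrain only the first $d$ coordinates. Put
$$\chi(y)=\prod_{i=2}^d\frac2h\operatorname{dist}(y_i,h\mathbb Z),\qquad\psi_D=(\mathbf 1_{D^+}-\mathbf 1_{D^-})\chi .$$
Then $0\le\chi\le1$, and for every $x$,
$$\mu_x(D)\le\frac1{m_D},\qquad\int_{D^\pm}\chi\,d\mu_x=\frac{3^{-d}}{m_D}.\tag{2}$$

**Perturbations.** There are $m=m_Bm_D\asymp h^{-(2n+d)}$ pairs $j=(B,D)$. Let $\xi_j(x,y)=h\,b_B(x)\psi_D(y)$. These functions have disjoint supports, and
$$\int\xi_j(x,\cdot)\,d\mu_x=0,\qquad\int\xi_j(x,\cdot)^2\,d\mu_x\le\frac{h^2}{m_D}\mathbf 1_B(x).\tag{3}$$
A *configuration* $\omega$ is a set of pairs containing at most one pair for each $B$.

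**Lemma 1 (Admissibility).** *For small $h$ and every configuration $\omega$, the kernel $(1+\sum_{j\in\omega}\xi_j(x,y))\,\mu_x(dy)$ belongs to a system $\mathcal M_\omega\in\mathcal C$.*

*Proof.* For $\theta\in[0,1/2]$, let $\Phi_\theta$ be the two-piece linear bijection of $[a,a+2h]$ that fixes both endpoints and sends $a+h(1+\theta)$ to $a+h$. It multiplies a uniform density by $1+\theta$ on the left half and by $1-\theta$ on the right half. Differentiating each piece shows that it is $2$-Lipschitz in its argument and $2h$-Lipschitz in $\theta$.

Let $z=\lambda x+w$. If $z$ lies in a tile $D$ with first side $[a,a+2h)$, replace $z_1$ by $\Phi_\theta(z_1)$, where
$$\theta=h\,\chi(z)\sum_{B:(B,D)\in\omega}b_B(x).$$
Leave everything else unchanged. The density of $z_1$ is constant across the tile and $\theta$ does not depend on $z_1$, so the result has the stated kernel. The replacement uses only $w_1,\dots,w_d$, so the blocks remain independent.

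The replacement is the identity on tile boundaries, so the new first coordinate is continuous in $x$. The sum of bumps is $(4/r)$-Lipschitz and $\chi$ is $(2\sqrt d/h)$-Lipschitz. For fixed $w$, the Lipschitz constant in $x$ is therefore at most
$$2\lambda+2h^2\Big(\frac4r+\frac{2\sqrt d\,\lambda}h\Big)\le2\lambda+\frac L2+2\lambda\le L$$
once $\sqrt d\,h\le1/2$. ∎

### 5.2 Few perturbations can be excluded

An abstraction *excludes* $(B,D)$ if, for some $x\in B^\circ$ and some input, the cell probabilities of $(1+h\psi_D)\mu_x$ do not lie in the ambiguity set of $s(x)$. Let $R$ be the set of excluded pairs.

Write $P_\omega$ for the law of the data and output under $\mathcal M_\omega$, and $P_0$ for the law under $\mathcal M_0$. An abstraction that excludes a member of $\omega$ does not match $\mathcal M_\omega$. Every sound procedure thus satisfies
$$P_\omega(\omega\cap R\ne\emptyset)\le\beta\qquad\text{for every configuration }\omega.\tag{4}$$

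**Lemma 2 (Few exclusions).** *There is an absolute constant $c>0$ such that the following holds for small $h$. If a sound procedure uses $N\le cmh^{-2}$ adaptive samples, or $N\le cmh^{-2}\log(1/h)$ non-adaptive samples, then*
$$P_0(|R|\ge m/8)\le\beta+0.1.$$

*Proof.* Let $n_B$ be the expected number of samples with source in $B$ under $P_0$, so that $\sum_Bn_B\le N$. All $o(1)$ terms are as $h\to0$, uniformly over procedures.

*Adaptive sampling.* Draw $32$ pairs independently and uniformly. With probability $1-o(1)$ their source cubes are distinct, and we let $\omega$ be the set of these pairs. Otherwise put $\omega=\emptyset$.

We have $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$. The chain rule for relative entropy and (3) give
$$\mathrm{KL}(P_0\|P_\omega)\le\sum_{(B,D)\in\omega}\frac{h^2n_B}{m_D}.$$
The mean of the right side over $\omega$ is at most $32Nh^2/m\le32c$. By (4) and the inequalities of Pinsker and Jensen,
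$$\mathbb E_\omega P_0(\omega\cap R\ne\emptyset)\le\beta+4\sqrt c.$$
Under $P_0$ the draws are independent of $R$. The left side is therefore at least $P_0(|R|\ge m/8)-(7/8)^{32}-o(1)$. Since $(7/8)^{32}<0.02$, the claim follows for small $c$.

*Non-adaptive sampling: the prior.* Call $B$, and every pair containing it, *light* if $n_B\le32N/m_B$. At most $m/32$ pairs are not light. By (3), each light pair satisfies
$$\sum_l\mathbb E_0\,\xi_j(x_l,y_l)^2\le\alpha:=32Nh^2/m.$$
For small $h$ we have $m_B\ge1/h$, so $c\le1/640$ ensures $e^\alpha\le m_B^{1/20}$.

Draw $\omega$ as follows. Independently for each light $B$, with probability $p=m_B^{-2/3}$, include $(B,D)$ for a uniformly random $D$. Let $\bar P$ be the resulting mixture of the $P_\omega$.

*The mixture is close to $P_0$.* Put $\Lambda_j=\prod_l(1+\xi_j(x_l,y_l))$. Since the supports are disjoint, the likelihood ratio of $P_\omega$ to $P_0$ is $\Lambda_\omega=\prod_{j\in\omega}\Lambda_j$. Independence of the samples and (3) give $\mathbb E_0\Lambda_\omega\Lambda_{\omega'}\le e^{\alpha|\omega\cap\omega'|}$. Averaging over independent $\omega$ and $\omega'$,
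$$\mathbb E_0\Big(\frac{d\bar P}{dP_0}\Big)^2\le(1+p^2e^\alpha)^{m_B}=1+o(1).$$
Thus $\bar P$ and $P_0$ are at total variation distance $o(1)$.

*The posterior.* Put $\Lambda_B=m_D^{-1}\sum_D\Lambda_{(B,D)}$. Given the data and output, the choices for different cubes are independent. A light pair $j=(B,D)$ belongs to $\omega$ with conditional probability
$$\pi_j=\frac{p\Lambda_j/m_D}{1-p+p\Lambda_B},$$
and $\pi_j=0$ for the other pairs. The conditional probability of $\omega\cap R=\emptyset$ is therefore at most $\exp(-\sum_{j\in R}\pi_j)$.

Call a light pair *plausible* if $\Lambda_j\ge m_B^{-1/5}$ and $\Lambda_B\le1/p$. We have $\mathbb E_0\Lambda_B=1$. Also $\mathbb E_0\Lambda_j^{-1}\le e^{2\alpha}\le m_B^{1/10}$, because $(1+\xi)^{-1}\le1-\xi+2\xi^2$. By Markov's inequality, each light pair is implausible with $P_0$-probability $o(1)$. So, with $P_0$-probability $1-o(1)$, at most $m/32$ light pairs are implausible.

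Let $E$ be the event that this happens and $|R|\ge m/8$. On $E$, the set $R$ contains at least $m/16$ plausible pairs, so
$$\sum_{j\in R}\pi_j\ge\frac m{16}\cdot\frac{p\,m_B^{-1/5}}{2m_D}=\frac{m_B^{2/15}}{32}\longrightarrow\infty.$$
Averaging (4) over $\omega$ now gives
$$\beta\ge(1-o(1))\,\bar P(E)\ge P_0(|R|\ge m/8)-o(1).\qquad∎$$

### 5.3 Intervals combine the perturbations

The next lemma is deterministic and assumes nothing about the shape of the cells. Its proof shows that accuracy forces most points to be close to the lower corner of their cell. The remaining perturbations then widen the intervals of many cells at once.

**Lemma 3 (Accumulation).** *There is $c_1>0$, depending only on $n$ and $L$, with the following property. Suppose an interval abstraction matches $\mathcal M_0$ and has $|R|<m/8$. Then for every $x_0\in X$ there is $i\le d$ such that $\varphi=\bigcirc^3G_i$ satisfies*
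$$V_\varphi(x_0)-\hat V_\varphi(s(x_0))\ge c_1h.$$

*Proof.* Suppose all $d$ gaps at $x_0$ are at most some $\varepsilon>0$. We show that $\varepsilon\ge c_1h$. We may take $H=3$, since a longer horizon only lowers the abstract values.

Let $J$ be the group containing the first block. For an inside cell $q$ of $J$, define its corner $a(q)\in[0,1]^d$ by $a_i(q)=\inf_{y\in q}y_i$. For $y\in X$, write $a(y)$ for the corner of the $J$-cell of $y$. Put
$$A_i(x)=\int(y_i-a_i(y))\,\mu_x(dy)\ge0.$$

*1) The gap after two steps.* By matching and (1), the abstract value of $\bigcirc G_i$ at a cell is at most $c_0+\lambda'y_i$ for every $y$ in that cell. It is therefore at most $c_0+\lambda'a_i(y)$.

Let $\Delta_i(x)$ be the concrete value of $\bigcirc^2G_i$ at $x$ minus its abstract value at $s(x)$. At $s(x)$ the adversary may use the true marginals for all groups other than $J$. Let $\gamma$ be any distribution on the inside cells of $J$ that respects its intervals. Then
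$$\Delta_i(x)\ge\lambda'\Big(A_i(x)+\sum_q(\mu_x(q)-\gamma(q))\,a_i(q)\Big).\tag{5}$$
Choosing the true marginal gives $\Delta_i\ge\lambda'A_i\ge0$.

In the first step the adversary may use $\mu_{x_0}$, so $\int\Delta_i\,d\mu_{x_0}\le\varepsilon$. Let $\langle\cdot\rangle$ denote the average over $\bigcup_BB^\circ$. This set has volume $4^{-n}$, and $\mu_{x_0}$ has density at least $1$ on it. With $\varepsilon'=4^n\varepsilon/\lambda'$, we obtain
$$\langle A_i\rangle\le\langle\Delta_i\rangle/\lambda'\le\varepsilon'.\tag{6}$$

*2) Most points share a cube with their corner.* Call $y$ *displaced* if $(y_1,\dots,y_d)$ and $a(y)$ lie in different half-open cubes of $h\mathbb Z^d$. Let $e(x)$ be the $\mu_x$-probability of the displaced points.

A displaced point has $y_i-a_i(y)>y_i\bmod h$ for some $i$. For any $\eta>0$, either $y_i\bmod h<\eta h$ or $y_i-a_i(y)\ge\eta h$. The density bound and Markov's inequality give
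$$e(x)\le2d\eta+\sum_{i\le d}\frac{A_i(x)}{\eta h}.$$
Taking $\eta=\sqrt{\varepsilon'/h}$ and using (6),
$$\langle e\rangle\le3d\sqrt{\varepsilon'/h}.\tag{7}$$

*3) The intervals have slack.* Fix $x\in B^\circ$, and let $\rho(x)$ be the fraction of tiles $D$ with $(B,D)\in R$. Among the other tiles, let $\mathcal D^+$ consist of those inside $\{y_1<3/8\}$, and $\mathcal D^-$ of those inside $\{y_1\ge5/8\}$. Each family has at least $(1/4-\rho(x))m_D$ members.

Let $Q^\pm$ be the set of cells $q$ with $a(q)\in D^\pm$ for some $D\in\mathcal D^\pm$. For $q\in Q^+$ and its tile $D$, the pair $(B,D)$ is not excluded. The upper bound at $s(x)$ therefore satisfies
$$\overline\gamma(q)-\mu_x(q)\ge h\int_q\psi_D\,d\mu_x.$$
The undisplaced points of $q$ lie in $D^+$, where $\psi_D=\chi$, and $\psi_D\ge-1$ elsewhere. Conversely, every undisplaced point of $D^+$ lies in a cell of $Q^+$. Summing over $Q^+$ and using (2),
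$$\sum_{q\in Q^+}\big(\overline\gamma(q)-\mu_x(q)\big)\ge\sigma(x):=h\Big(3^{-d}\big(\tfrac14-\rho(x)\big)-2e(x)\Big).$$
The same argument with $-\psi_D$ gives $\sum_{q\in Q^-}(\mu_x(q)-\underline\gamma(q))\ge\sigma(x)$. Every summand in both sums is non-negative, by matching.

*4) The adversary uses the slack.* If $\sigma(x)>0$, start from the true marginal and move mass $\sigma(x)$ from $Q^-$ to $Q^+$ while respecting all intervals. The moved mass loses at least $1/4$ in $a_1$. By (5), $\Delta_1(x)\ge\lambda'\sigma(x)/4$, and this also holds when $\sigma(x)\le0$.

Now average, using $\langle\rho\rangle=|R|/m<1/8$ together with (6) and (7):
$$\frac{4\varepsilon'}h\ge\frac{3^{-d}}8-6d\sqrt{\frac{\varepsilon'}h}.$$
Thus $\varepsilon'/h$ is bounded below by a positive constant depending only on $d$. ∎

**Theorem 2 (Lower bound).** *There are $c,\varepsilon_0>0$, depending only on $n$ and $L$, such that the following holds for $\varepsilon<\varepsilon_0$. Let a sound procedure output interval abstractions from*

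- *at most $c\,\varepsilon^{-(2n+d+2)}\log(1/\varepsilon)$ non-adaptive samples, or*
- *at most $c\,\varepsilon^{-(2n+d+2)}$ adaptive samples.*

*On $\mathcal M_0$, with probability at least $0.9-2\beta$, every initial state then has a gap larger than $\varepsilon$ for one of $\bigcirc^3G_1,\dots,\bigcirc^3G_d$.*

*Proof.* Choose $h\in[2\varepsilon/c_1,4\varepsilon/c_1]$ with $1/h\in16\mathbb N$. Then $mh^{-2}\asymp\varepsilon^{-(2n+d+2)}$, so Lemma 2 applies for small $c$. With probability at least $1-\beta-(\beta+0.1)$, the output matches $\mathcal M_0$ and has $|R|<m/8$. Apply Lemma 3. ∎

For $\beta\le1/4$ this probability exceeds $\beta$, which gives the lower bound on $N_{\rm int}$.

**Remark 1 (Scope).** Theorem 2 applies even when only one initial state is of interest. It also survives a promise of bounded densities, since every $\mathcal M_\omega$ has density at most $2(4/3)^n$.

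It does not apply if soundness is required only for $K$-regular systems, because the perturbations are not uniformly regular. Nor does it cover overlapping cells or the non-interval sets of [8, 9, 11].

## 6 Constructions Attaining the Bounds

### 6.1 Grid, samples and error propagation

**Grid.** Let $1/h$ be a large integer. Cut each axis at the multiples of $h$ and at the endpoints of the label boxes, giving each such endpoint its own cell. Labels are then constant on cells. Each axis has $O(1/h)$ inside cells, all of length at most $h$.

**Voxels.** Divide $X$ into cubes $v$ of side $r$, with centres $x_v$, and put $\varrho=L\sqrt n\,r$. Sample uniformly from $X\times U$ with $N=2M|U|r^{-n}$. Below, $M\ge4\tau$, where $\tau=C\log(1/(h\beta))$ for a large constant $C$.

A given voxel–input pair receives fewer than $M$ samples with probability at most $e^{-M/4}$. Except with probability $\beta/2$, every pair therefore receives $M$ samples, and we keep the first $M$. If this fails, or if a set defined below is empty, we output trivial bounds.

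For the samples of one pair, let $z_l=f(x_v,u,w_l)$. These unobserved points are i.i.d. with law $T(\cdot\mid x_v,u)$, and $\|y_l-z_l\|_\infty\le\varrho$. Write $\hat P^y$ and $\hat P^z$ for the empirical distributions.

For $A\subseteq\mathbb R^I$, let $A^{+\varrho}$ and $A^{-\varrho}$ be its enlargement and erosion by $[-\varrho,\varrho]^I$. Assumption 1 gives, for $x\in v$,
$$\begin{gathered}T_I(A^{-\varrho}\mid x_v,u)\le T_I(A\mid x,u)\le T_I(A^{+\varrho}\mid x_v,u),\\ \hat P^z(A^{+\varrho})\le\hat P^y(A^{+2\varrho})\le\hat P^z(A^{+3\varrho}),\\ \hat P^z(A^{-3\varrho})\le\hat P^y(A^{-2\varrho})\le\hat P^z(A^{-\varrho}).\end{gathered}\tag{8}$$

**Value functions.** For a label sequence $\ell$ of length $k+1$, dynamic programming reads $V_H(\ell,x)=\mathbf 1_\varphi(\ell)$ and
$$\begin{gathered}W_k(\ell,y)=\mathbf 1_X(y)\,V_{k+1}(\ell\,\mathrm{lab}(y),y),\\ V_k(\ell,x)=\max_u\int W_k(\ell,y)\,T(dy\mid x,u).\end{gathered}\tag{9}$$
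The abstract values $\hat V_k$ obey the same recursion with a minimum over $\Gamma_{s,u}$. Let $\mathcal W$ be the finite family of all functions $W_k(\ell,\cdot)$, over all $\varphi$, $k$ and $\ell$. Put $\bar W(t)=\sup_{q_t}W$.

For a $K$-regular system, telescoping the product density shows that the integral in (9) is $nK$-Lipschitz in $x$. Each $W\in\mathcal W$ is therefore $nK$-Lipschitz on each of the $O(1)$ boxes cut out by the label endpoints.

**Lemma 4 (Error propagation).** *Suppose that*
$$\sum_t\gamma(t)\bar W(t)\ge\sum_tT(q_t\mid x,u)\bar W(t)-\eta$$
*for all $x\in X$, $u\in U$, $\gamma\in\Gamma_{s(x),u}$ and $W\in\mathcal W$. Then the abstraction is $H\eta$-accurate.*

*Proof.* We show by backward induction that $\hat V_k(\ell,s(x))\ge V_k(\ell,x)-(H-k)\eta$. This is clear for $k=H$. If it holds for $k+1$ at every point of a cell, the abstract continuation value of that cell is at least $\bar W-(H-k-1)\eta$. The hypothesis and $\bar W(s(y))\ge W(y)$ then give the claim for $k$. ∎

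### 6.2 Optimal interval abstractions

Take $r=h^2$ and $M=\lceil2\tau h^{-(d+2)}\rceil$, and use the blocks as groups. For an inside cell $q$ of a block, put
$$\underline\gamma_{s,u}(q)=\min_v\frac{\hat P^y(q^{-2\varrho})-h^{d+1}}{1+h},\qquad\overline\gamma_{s,u}(q)=\max_v\frac{\hat P^y(q^{+2\varrho})+h^{d+1}}{1-h}.$$
Here $v$ ranges over the voxels meeting $q_s$, and the bounds are clipped to $[0,1]$. The complement cell gets the interval $[0,1]$.

**Theorem 3 (Interval upper bound).** *This procedure is sound and uses $O(h^{-(2n+d+2)}\log(1/h))$ samples. On every $K$-regular system it is $O(h)$-accurate with probability at least $1-\beta$.*

*Proof.* By Bernstein's inequality, except with probability $2e^{-\tau}$, the empirical frequency $\hat p$ of an event of probability $p$ satisfies
$$|\hat p-p|\le\sqrt{2p\tau/M}+\tau/M\le hp+h^{d+1}.$$
Apply this to $\hat P^z$ on the sets $q^{\pm\varrho}$ and $q^{\pm3\varrho}$, for all voxels, inputs and block cells. There are polynomially many such events in $1/h$, so all the estimates hold except with probability $\beta/2$.

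On this event, (8) puts $T_I(q\mid x,u)$ between the two bounds for every $x\in q_s$. Independence of the blocks then gives matching.

Now let the system be $K$-regular. Fix $x\in q_s$ and a voxel $v$ meeting $q_s$, so that $\|x-x_v\|=O(h)$. Since $\varrho=O(h^2)$, the set $q^{+3\varrho}\setminus q^{-3\varrho}$ has volume $O(h^{|I|+1})$. Regularity also gives
$$T_I(q\mid x,u)=O(h^{|I|}),\qquad|T_I(q\mid x,u)-T_I(q\mid x_v,u)|=O(h^{|I|+1}).$$
By (8) and $|I|\le d$, both bounds are within $O(h^{|I|+1})$ of $T_I(q\mid x,u)$.

There are $O(h^{-|I|})$ inside cells, and they determine the mass of the complement. Every admissible marginal is thus within $O(h)$ of the true one in total variation. The same holds for products of marginals, so Lemma 4 applies with $\eta=O(h)$. ∎

Choosing $h$ to be a small multiple of $\varepsilon$ gives the upper bound on $N_{\rm int}$.

### 6.3 Cumulative bounds

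Let $d=1$. Take $r=h$ and $M=\lceil\tau h^{-2}\rceil$. Split the complement cell of each axis into two half-lines, so that the cells are linearly ordered. For each half-line $A$ that is a union of initial cells of axis $i$, require
$$\min_v\hat P^y(A^{-2\varrho})-h\ \le\ \gamma^i(A)\ \le\ \max_v\hat P^y(A^{+2\varrho})+h,\tag{10}$$
with $v$ again ranging over the voxels meeting $q_s$. Let $\Gamma_{s,u}$ consist of the products of such marginals.

With $\kappa$ inside cells on an axis, this stores $2(\kappa+1)$ bounds per marginal, exactly as the fIMDP of [1] does.

**Theorem 4 (Cumulative upper bound).** *For $d=1$, this procedure is sound and uses $O(h^{-(n+2)}\log(1/h))$ samples. On every $K$-regular system it is $O(h)$-accurate with probability at least $1-\beta$.*

*Proof.* By Hoeffding's inequality and a union bound, except with probability $\beta/2$, every $\hat P^z$ is within $h$ of its mean on all the sets $A^{\pm\varrho}$ and $A^{\pm3\varrho}$. Then (8) and independence give matching.

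Let the system be $K$-regular, $x\in q_s$, and $v$ a voxel meeting $q_s$. Under common noise, the successors of $x$ and $x_v$ differ by $O(h)$. The densities are bounded and $\varrho=O(h)$, so every admissible marginal satisfies
$$\max_A|\gamma^i(A)-T_i(A\mid x,u)|=O(h).\tag{11}$$

Along any axis-parallel line of cells, $\bar W$ has total variation $O(1)$. Indeed, it makes $O(1/h)$ steps of size $O(h)$ within the label boxes, and $O(1)$ jumps of size at most $1$.

By summation by parts and (11), replacing $\gamma^n$ with the true marginal changes $\sum_t\gamma(t)\bar W(t)$ by $O(h)$. Averaging over the last coordinate preserves the variation bound along the other axes. We can therefore replace $\gamma^{n-1},\dots,\gamma^1$ in turn, and Lemma 4 applies with $\eta=O(h)$. ∎

**Remark 2 (Computation).** The proof allows $\gamma^i$ to depend on the outcomes of coordinates $1,\dots,i-1$. Accuracy is therefore preserved by the coordinate-by-coordinate relaxation of [5].

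Each one-dimensional minimization has the usual closed form for probability boxes [15]. Let $\underline F\le\overline F$ be the bounds (10), clipped to $[0,1]$ and indexed by the last cell of $A$. Both equal $0$ before the first cell and $1$ at the last. Then
$$\min_\gamma\sum_k\gamma(k)W(k)=\int_0^1\min\{W(k):\underline F(k-1)<p\le\overline F(k)\}\,dp.$$
Indeed, every admissible quantile function selects from these windows, and every measurable selection gives an admissible law. The windows move monotonically, so a sliding-window minimum evaluates the integral in $O(\kappa)$ time.

## 7 Conclusion & Future Work

We determined the sample complexity of sound interval abstractions for bounded-horizon specifications on regular systems. Independent noise lowers the exponent from $3n+2$ to $2n+3$, and no choice of partition or confidence interval lowers it further. Cumulative bounds reach $n+2$ with the same memory.

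These results are asymptotic in $\varepsilon$, and we have not evaluated the constructions numerically. The sharp dependence on the horizon remains open. So does the exponent for other ambiguity sets, such as norm balls around the marginals.

## A Arbitrary Ambiguity Sets

This appendix establishes the benchmark $N_{\rm any}$ by standard arguments. The lower bound does not require the method to build an abstraction.

**Proposition 1 (Any certificate).** *Let $\beta\le1/4$ and $\varphi=\bigcirc G_1$. Suppose a non-adaptive method outputs a function $\underline V$ on $X$ such that:*

- *for every system in $\mathcal C$, $\underline V\le V_\varphi$ everywhere with probability at least $1-\beta$;*
- *on $\mathcal M_0$, $\underline V\ge V_\varphi-\varepsilon$ everywhere with probability at least $1-\beta$.*

*Then $N=\Omega(\varepsilon^{-(n+2)}\log(1/\varepsilon))$.*

*Proof.* Put $\delta=6\varepsilon$ and $\psi=\mathbf 1_{[1/4,1/2)}-\mathbf 1_{[1/2,3/4)}$. Use source cubes of side $r\in[4\delta/L,8\delta/L]$, so that $m_B\asymp\varepsilon^{-n}$.

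Let $\mathcal M_B$ have kernel $(1+\delta b_B(x)\psi(y_1))\mu_x(dy)$. Apply the map $\Phi_\theta$ of Lemma 1 on $[1/4,3/4]$ with $\theta=\delta b_B(x)$. This realizes the kernel with Lipschitz constant at most $2\lambda+2\delta/r\le L$, so $\mathcal M_B\in\mathcal C$.

At the centre of $B$, the value of $\mathcal M_B$ is $\delta/3=2\varepsilon$ below that of $\mathcal M_0$. Let $E$ be the event that $\underline V$ is everywhere at least the value of $\mathcal M_0$ minus $\varepsilon$. Then $P_0(E)\ge3/4$, while $P_B(E)\le1/4$ for every $B$.

At least half the cubes have $n_B\le2N/m_B$. Let $\bar P$ be the uniform mixture of their laws. As in Lemma 2,
$$\mathbb E_0\Big(\frac{d\bar P}{dP_0}\Big)^2\le1+\frac2{m_B}\exp\Big(\frac{2N\delta^2}{m_B}\Big).$$
If $N\le m_B\log m_B/(4\delta^2)$, the right side tends to $1$. This contradicts $P_0(E)-\bar P(E)\ge1/2$. ∎

**Proposition 2 (No independence needed).** *For every $d$, $N_{\rm any}(\varepsilon)=O(\varepsilon^{-(n+2)}\log(1/\varepsilon))$.*

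*Proof.* Use the grid of Section 6.1 with $r=h$ and $M=\lceil\tau h^{-2}\rceil$, and draw one independent batch of samples for each $k<H$. For a function $W$, put
$$W^{[\varrho]}(y)=\inf\{W(y'):\|y'-y\|_\infty\le\varrho\}.$$

*Construction.* For each $\varphi$, run (9) backwards with cellwise constant functions $\tilde V_k$ and $\tilde W_k$. At stage $k$, replace the integral of $\tilde W=\tilde W_k(\ell,\cdot)$ by
$$b_{s,u}(\tilde W)=\max\Big\{0,\ \min_v\frac1M\sum_l\tilde W^{[2\varrho]}(y_l)-h\Big\},$$
computed from batch $k$, with $v$ ranging over the voxels meeting $q_s$. Let $\Gamma_{s,u}$ consist of all $\gamma$ with $\sum_t\gamma(t)\tilde W(t)\ge b_{s,u}(\tilde W)$ for each of these finitely many functions. By induction, $\hat V_k\ge\tilde V_k$.

*Soundness.* Each $\tilde W_k$ is independent of batch $k$. Apply Hoeffding's inequality conditionally on the later batches, and take a union bound. With probability at least $1-\beta$, every batch is large enough, and all the averages of $\tilde W^{[\varrho]}(z_l)$ and $\tilde W^{[3\varrho]}(z_l)$ are within $h$ of their means. For $x\in v$ we then have
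$$\int\tilde W\,dT(\cdot\mid x,u)\ge\int\tilde W^{[\varrho]}\,dT(\cdot\mid x_v,u)\ge\frac1M\sum_l\tilde W^{[2\varrho]}(y_l)-h,$$
which gives matching.

*Accuracy.* Let the system be $K$-regular, and suppose $\tilde W\ge W-\eta$ for the corresponding $W\in\mathcal W$. By piecewise Lipschitz continuity, $W^{[3\varrho]}\ge W-O(h)$ outside a subset of $X$ of volume $O(h)$. The density is bounded, and the integral in (9) is Lipschitz in $x$. Hence, for $x\in q_s$,
$$b_{s,u}(\tilde W)\ge\min_v\int\tilde W^{[3\varrho]}\,dT(\cdot\mid x_v,u)-2h\ge\int W\,dT(\cdot\mid x,u)-\eta-O(h).$$
Induction over the $H$ stages gives accuracy $O(h)$ from $O(h^{-(n+2)}\log(1/h))$ samples. ∎
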